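\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\renewcommand{\bar}{\overline}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Stability Proof for Discrete-Time Adaptive Control\\ of a Class of Nonlinear Systems with a High-Order Tuner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the adaptive control of discrete-time plants with measured states, a known input matrix of full column rank, matched parametric uncertainty, and globally Lipschitz nonlinearities. Fisher and Annaswamy showed that, under explicit conditions on its gains, a high-order tuner makes such a plant track a stable reference model with bounded input. We give a short, self-contained proof of their theorem. First, we apply cocoercivity to the two gradients that the tuner evaluates in each step, which bounds the Lyapunov increment by the measured prediction error in a few lines. Second, we deduce tracking from one scalar recursion. The proof allows a strictly larger set of gains than the original theorem and shows that the tracking error is square summable.
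\end{abstract}

\section{INTRODUCTION}

An adaptive controller must steer a plant while it is still learning the plant's parameters \cite{Narendra,Goodwin}. In the direct approach, the controller gains are adjusted from a measured error, usually by gradient descent. In discrete time, the stability proof then has two parts. A Lyapunov function shows that a normalized prediction error is square summable, and a growth bound on the regressor is used to remove the normalization.

High-order tuners, which go back to Morse \cite{Morse}, give the adaptive law additional states. Gaudio et al.\ \cite{Gaudio} introduced a discrete-time tuner with two gains $\beta$ and $\gamma$. It reduces to Nesterov's method \cite{Nesterov} for constant regressors and, for suitable gains, remains stable when the regressors vary. Fisher and Annaswamy \cite{FA} combined this tuner with the error model of Kudva and Narendra \cite{Kudva}. They proved asymptotic tracking for plants with measured states, matched uncertainty, and globally Lipschitz nonlinearities, with no excitation requirement \cite[Thm.~2]{FA}.

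Both parts of their proof are long. The first takes some twenty displayed steps. It bounds the Lyapunov increment by the prediction error after the update, and then converts that error to the measured one. The second splits into cases and studies a further Lyapunov function for the plant state.

Other analyses of this tuner concern estimation alone and do not cover the gains of \cite{FA}. They assume $0<\beta<1$ and $0<\gamma\le\beta(2-\beta)/c$, with $c=16+\beta^2$ in \cite{Gaudio}, $c=8+\beta^2$ in \cite{Cui}, and $c=8+\beta$ in \cite{Moreu}, where general smooth convex losses are allowed. Gibson et al.\ \cite{Gibson} give streamlined proofs for a tuner that evaluates only one gradient per step. That is a different algorithm when the regressors vary. We know of no earlier short proof of the theorem of \cite{FA}.

Our contribution is such a proof. We keep the Lyapunov function of \cite{Gaudio,FA} and change the treatment of the second gradient. The earlier proofs exchange one gradient for the other in a cross term, by expansion and the Cauchy--Schwarz inequality \cite{FA,Cui} or by inequalities between loss values \cite{Moreu}, and must then absorb the resulting error terms. We make the exchange by applying cocoercivity \cite{BH,Nesterov} to the estimates before and after the update. The only term left over has a favorable sign, and it is a multiple of the squared difference between the prediction errors before and after the update. One inequality thus removes both the error terms and the conversion step. Cocoercivity is a standard tool for first-order methods, and \cite{Moreu,Gibson} use inequalities of this kind between an iterate and the minimizer.

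For the second part we use a norm in which the reference model is a contraction. This is a classical perturbation argument, for which we claim no novelty. It does the job of the key technical lemma \cite[Lemma~6.2.1]{Goodwin}, a version of which is used in \cite{Boveiri} for similar plants under mirror descent.

Section \ref{sec:setting} describes the plant and the error model and collects three elementary facts. Section \ref{sec:ht} states the results, and Section \ref{sec:conclusion} concludes. The Appendix gives the two proofs, which rely on none of the works above, followed by a short discussion of gains and convex losses.

\section{PROBLEM SETTING} \label{sec:setting}

Following \cite{FA}, consider the plant and reference model
\begin{align}
x_{p(k+1)} &= A_px_{pk} + B\Big(\sum_{i=1}^p a_if_i(x_{pk}) + u_k\Big), \label{eq:plant}\\
x_{m(k+1)} &= A_mx_{mk} + Br_k. \label{eq:model}
\end{align}
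The state $x_{pk}\in\R^n$ is measured. The designer knows $B\in\R^{n\times m}$ and the functions $f_i:\R^n\to\R$, but not $A_p\in\R^{n\times n}$ or the vectors $a_i\in\R^m$.

\begin{assumption} \label{as:plant}
The matrix $B$ has full column rank. Each $f_i$ vanishes at the origin and has a global Lipschitz constant $M_i$.
\end{assumption}

\begin{assumption} \label{as:model}
The matrix $A_m$ is Schur-stable, the input $r_k$ is bounded, and $A_m=A_p+BK_*$ for some $K_*\in\R^{m\times n}$.
\end{assumption}

These are the hypotheses of \cite{FA}, except that we do not need controllability of $(A_p,B)$. The objective is to drive $e_k:=x_{pk}-x_{mk}$ to zero. Set
\begin{align*}
\Theta_* &:= [K_*,a_1,\dots,a_p],\\
\phi_k &:= [x_{pk}^\top,-f_1(x_{pk}),\dots,-f_p(x_{pk})]^\top .
\end{align*}
Given an estimate $\hat\Theta_k$ with error $\tilde\Theta_k:=\hat\Theta_k-\Theta_*$, the controller applies
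\begin{equation} \label{eq:input}
u_k=\hat\Theta_k\phi_k+r_k .
\end{equation}

\subsection{The Algebraic Error Model}

Since $\Theta_*\phi_k=K_*x_{pk}-\sum_i a_if_i(x_{pk})$, equations \eqref{eq:plant}--\eqref{eq:input} give
\begin{equation} \label{eq:error}
e_{k+1}=A_me_k+B\varepsilon_{k+1},\qquad \varepsilon_{k+1}:=\tilde\Theta_k\phi_k .
\end{equation}
As in \cite{Kudva,FA}, the prediction error $\varepsilon_{k+1}$ is obtained from measurements as $(B^\top B)^{-1}B^\top(e_{k+1}-A_me_k)$.

For a fixed $\mu>0$, let
\begin{equation*}
N_k:=\max\{\mu,\|\phi_k\|^2\},\qquad \psi_k:=\phi_k/\sqrt{N_k},
\end{equation*}
so that $\|\psi_k\|\le1$. The normalized loss and its gradient are
\begin{equation} \label{eq:loss}
\begin{aligned}
\bar f_k(\Theta)&:=\tfrac12\|(\Theta-\Theta_*)\psi_k\|^2,\\
\nabla\bar f_k(\Theta)&=(\Theta-\Theta_*)\psi_k\psi_k^\top .
\end{aligned}
\end{equation}
The gradient can be computed without knowing $\Theta_*$, because $(\Theta-\Theta_*)\phi_k=(\Theta-\hat\Theta_k)\phi_k+\varepsilon_{k+1}$.

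\subsection{Preliminaries}

We write $\ip{X}{Y}=\mathrm{Tr}(X^\top Y)$, and $\|\cdot\|$ is the corresponding Euclidean or Frobenius norm. First, for every matrix $X$ and every vector $\psi$ with $\|\psi\|\le1$,
\begin{equation} \label{eq:coco}
\|X\psi\psi^\top\|^2\le\|X\psi\|^2=\ip{X\psi\psi^\top}{X},
\end{equation}
because $\|X\psi\psi^\top\|=\|X\psi\|\,\|\psi\|$. This is the cocoercivity of the gradient in \eqref{eq:loss}.

Second, expanding $\|cX-Y\|^2\ge0$ gives
\begin{equation} \label{eq:square}
c\|X\|^2-2\ip{X}{Y}\ge-\|Y\|^2/c \qquad (c>0).
\end{equation}

Third, fix $\rho<1$ larger than the spectral radius of $A_m$. The series $|x|:=\sum_{j\ge0}\rho^{-j}\|A_m^jx\|$ converges and defines a norm on $\R^n$ with
\begin{equation} \label{eq:norm}
\|x\|\le|x|,\qquad |A_mx|\le\rho|x| .
\end{equation}

\section{ADAPTIVE CONTROL WITH THE HIGH-ORDER TUNER} \label{sec:ht}

The tuner of \cite{Gaudio} performs three updates in each step:
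\begin{align}
\bar\Theta_k &= \hat\Theta_k-\gamma\beta\nabla\bar f_k(\hat\Theta_k), \label{eq:ht1}\\
\hat\Theta_{k+1} &= \bar\Theta_k-\beta(\bar\Theta_k-\hat\Xi_k), \label{eq:ht2}\\
\hat\Xi_{k+1} &= \hat\Xi_k-\gamma\nabla\bar f_k(\hat\Theta_{k+1}). \label{eq:ht3}
\end{align}
With \eqref{eq:input} and $\hat\Xi_0=\hat\Theta_0$, these are Algorithms 1 and 2 of \cite{FA}. We allow any $\hat\Xi_0$, and any gains satisfying
\begin{equation} \label{eq:gains}
\begin{gathered}
0<\beta<2,\qquad \gamma>0,\\
\alpha_0:=2(1-\gamma)-\frac{\gamma(2-3\beta)^2}{\beta(2-\beta)}>0 .
\end{gathered}
\end{equation}

\subsection{Stability of the Adaptive Law and the Closed Loop}

The first result concerns the tuner alone.

\begin{proposition} \label{pro:lyap}
Let $\mu>0$ and let the gains satisfy \eqref{eq:gains}. For any sequence of regressors $\phi_k$ and any initial estimates, the function
\begin{equation*}
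V_k=\|\hat\Xi_k-\Theta_*\|^2+\|\hat\Theta_k-\hat\Xi_k\|^2
\end{equation*}
satisfies, along \eqref{eq:ht1}--\eqref{eq:ht3},
\begin{equation} \label{eq:decrease}
V_k-V_{k+1}\ge\frac{\gamma\alpha_0}{2}\,\frac{\|\varepsilon_{k+1}\|^2}{N_k}.
\end{equation}
\end{proposition}
\begin{proof}
Given in Appendix \ref{app:lyap}.
\end{proof}

The main result follows by closing the loop.

\begin{theorem} \label{thm:main}
Let Assumptions \ref{as:plant} and \ref{as:model} hold, let $\mu>0$, and let the gains satisfy \eqref{eq:gains}. For all initial conditions of the system \eqref{eq:plant}--\eqref{eq:input}, \eqref{eq:ht1}--\eqref{eq:ht3}, the signals $\hat\Theta_k$, $\hat\Xi_k$, $x_{pk}$ and $u_k$ are bounded and $\sum_k\|e_k\|^2<\infty$. In particular, $\lim_{k\to\infty}\|e_k\|=0$.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:main}.
\end{proof}

\begin{remark} \label{rem:contains}
Theorem \ref{thm:main} contains \cite[Thm.~2]{FA}, whose gain conditions are $0<\beta<2$, $0<\gamma<\sqrt{(2-\beta)/\beta}$, and
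\begin{equation*}
\alpha:=2(1-\gamma)-\frac{\gamma(2-3\beta)^2}{\beta(2-(1+\gamma^2)\beta)}>0 .
\end{equation*}
The first two give $0<2-(1+\gamma^2)\beta<2-\beta$, so $\alpha_0\ge\alpha>0$. The inclusion is strict: $\beta=1$ and $\gamma=0.6$ give $\alpha<0<\alpha_0$.
\end{remark}

\section{CONCLUSIONS AND FUTURE WORK} \label{sec:conclusion}

Under Assumptions \ref{as:plant} and \ref{as:model} and the gain condition \eqref{eq:gains}, the tracking theorem of Fisher and Annaswamy follows from two uses of cocoercivity, two completed squares, and a scalar recursion. The argument needs no conversion between prediction errors, no case distinction, and no separate proof that the plant state is bounded.

Condition \eqref{eq:gains} is only claimed to be sufficient. The appendix of \cite{FA} also maps a larger region of gains numerically, beyond the scope of its theorem, and the simulations there use that region. A proof of similar length for all of it would be of interest.

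\appendix

Subsections \ref{app:lyap} and \ref{app:main} together prove Theorem \ref{thm:main}. Subsection \ref{app:gains} is not needed for that proof.

\subsection{Proof of Proposition \ref{pro:lyap}} \label{app:lyap}

Fix $k$ and write
\begin{gather*}
H=\nabla\bar f_k(\hat\Theta_k),\quad G=\nabla\bar f_k(\hat\Theta_{k+1}),\quad Z=\bar\Theta_k-\hat\Xi_k,\\
v=\tilde\Theta_k\psi_k=\varepsilon_{k+1}/\sqrt{N_k},\qquad w=\tilde\Theta_{k+1}\psi_k .
\end{gather*}
Apply \eqref{eq:coco} to $X=\tilde\Theta_{k+1}$ and to $X=\hat\Theta_k-\hat\Theta_{k+1}$, which equals $\beta Z+\gamma\beta H$ by \eqref{eq:ht1}--\eqref{eq:ht2}. This gives
\begin{align}
\|G\|^2&\le\|w\|^2=\ip{G}{\tilde\Theta_{k+1}}, \label{eq:c1}\\
\|H-G\|^2&\le\|v-w\|^2=\ip{H-G}{\beta Z+\gamma\beta H}. \label{eq:c2}
\end{align}

We follow $\|\Xi-\Theta_*\|^2+\|\Theta-\Xi\|^2$ through the three updates. The difference $\Theta-\Xi$ takes the successive values
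\begin{equation*}
Z+\gamma\beta H,\quad Z,\quad (1-\beta)Z,\quad (1-\beta)Z+\gamma G .
\end{equation*}
The difference $\Xi-\Theta_*$ equals $\tilde\Theta_{k+1}-(1-\beta)Z$ until the last update subtracts $\gamma G$ from it. Hence $V_k-V_{k+1}=D_1+D_2+D_3$, with one term for each update:
\begin{align*}
D_1&=2\gamma\beta\ip{H}{Z}+\gamma^2\|\beta H\|^2,\\
D_2&=\beta(2-\beta)\|Z\|^2,\\
D_3&=2\gamma\ip{G}{\tilde\Theta_{k+1}-2(1-\beta)Z}-2\gamma^2\|G\|^2 .
\end{align*}

The key step is to exchange $H$ for $G$ in the cross term of $D_1$. By the equality in \eqref{eq:c2},
\begin{align*}
D_1={}&2\gamma\beta\ip{G}{Z}+2\gamma\|v-w\|^2\\
&+\gamma^2\big[\|\beta H\|^2-2\ip{\beta H}{H-G}\big].
\end{align*}
By \eqref{eq:square} and \eqref{eq:c2}, the bracket is at least $-\|H-G\|^2\ge-\|v-w\|^2$. Adding $D_2$ and $D_3$ and using \eqref{eq:c1}, we get
\begin{align*}
V_k-V_{k+1}\ge{}&\gamma(2-\gamma)\|v-w\|^2+2\gamma(1-\gamma)\|w\|^2\\
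&+\beta(2-\beta)\|Z\|^2-2\gamma(2-3\beta)\ip{G}{Z}.
\end{align*}
By \eqref{eq:square} and \eqref{eq:c1}, the second line is at least $-\frac{\gamma^2(2-3\beta)^2}{\beta(2-\beta)}\|w\|^2$. Therefore
\begin{equation} \label{eq:two}
V_k-V_{k+1}\ge\gamma(2-\gamma)\|v-w\|^2+\gamma\alpha_0\|w\|^2 .
\end{equation}
Since $2-\gamma\ge\alpha_0>0$ and $\|v-w\|^2+\|w\|^2\ge\frac12\|v\|^2$, this proves \eqref{eq:decrease}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}} \label{app:main}

Let $\delta_k=\|\varepsilon_{k+1}\|/\sqrt{N_k}$. Summing \eqref{eq:decrease} gives $V_k\le V_0$ and $\sum_k\delta_k^2\le2V_0/(\gamma\alpha_0)$. In particular, $\hat\Xi_k$ and $\hat\Theta_k$ are bounded and $\delta_k\to0$.

The reference state is bounded, by \eqref{eq:model}, \eqref{eq:norm} and the boundedness of $r_k$. Assumption \ref{as:plant} gives $\|\phi_k\|\le(1+\sum_iM_i)\|x_{mk}+e_k\|$. Thus $\sqrt{N_k}$ is at most a constant times $1+|e_k|$, and so $|B\varepsilon_{k+1}|\le C\delta_k(1+|e_k|)$ for some constant $C$. Now \eqref{eq:error} and \eqref{eq:norm} yield
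\begin{equation*}
|e_{k+1}|\le(\rho+C\delta_k)|e_k|+C\delta_k .
\end{equation*}
Fix $\sigma\in(\rho,1)$, and choose $k_0$ such that $\rho+C\delta_k\le\sigma$ for all $k\ge k_0$. For these $k$, convexity of the square gives
\begin{equation*}
|e_{k+1}|^2\le\big(\sigma|e_k|+C\delta_k\big)^2\le\sigma|e_k|^2+\frac{C^2\delta_k^2}{1-\sigma}.
\end{equation*}
Summing from $k_0$ to any $K\ge k_0$, we obtain
\begin{equation*}
(1-\sigma)\sum_{k=k_0}^{K}|e_k|^2\le|e_{k_0}|^2+\frac{C^2}{1-\sigma}\sum_{k=0}^\infty\delta_k^2 .
\end{equation*}
The right side is finite and independent of $K$. Hence $\sum_k\|e_k\|^2<\infty$ and $e_k\to0$. It follows that $x_{pk}=x_{mk}+e_k$, $\phi_k$ and $u_k$ are bounded. \hfill$\blacksquare$

\subsection{Allowable Gains and Convex Losses} \label{app:gains}

Since $\alpha_0$ is affine in $\gamma$, condition \eqref{eq:gains} can be solved explicitly:
\begin{equation} \label{eq:explicit}
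0<\beta<2,\qquad 0<\gamma<\frac{2\beta(2-\beta)}{4-8\beta+7\beta^2}.
\end{equation}

For these gains, $V_k$ is nonincreasing for more general losses. Let each $\bar f_k$ be convex, with a $1$-Lipschitz gradient that vanishes at $\Theta_*$. Every convex function $f$ on a Euclidean space with a $1$-Lipschitz gradient satisfies
\begin{equation*}
\|\nabla f(X)-\nabla f(Y)\|^2\le\ip{\nabla f(X)-\nabla f(Y)}{X-Y}
\end{equation*}
for all $X$ and $Y$; see \cite{BH} and \cite[Thm.~2.1.5]{Nesterov}. So \eqref{eq:c1} and \eqref{eq:c2} remain true if $\|w\|^2$ and $\|v-w\|^2$ are replaced by the inner products on their right sides. The derivation of \eqref{eq:two} uses nothing else about the loss. Dropping the nonnegative first term of \eqref{eq:two} and using convexity gives
\begin{equation*}
V_k-V_{k+1}\ge\gamma\alpha_0\big(\bar f_k(\hat\Theta_{k+1})-\bar f_k(\Theta_*)\big)\ge0 .
\end{equation*}
Moreu and Annaswamy \cite{Moreu} prove an inequality of this form for $0<\beta<1$ and $0<\gamma\le\beta(2-\beta)/(8+\beta)$. For those $\beta$, the upper limit on $\gamma$ in \eqref{eq:explicit} exceeds $\beta(2-\beta)/2$, and so is more than four times as large.

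\end{document}
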